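\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Global control of generic bilinear systems with bounded inputs: Periodic feedback of degree two and one switch suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
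We study how general a rational controller has to be to stabilize a discrete-time bilinear system globally. Our results require a rank condition, which almost every system satisfies in every state and input dimension. For homogeneous systems, we prove that if each initial state can be driven to zero by some input sequence, then a time-periodic ratio of quadratic forms in the current state is globally exponentially stabilizing. Such controllers have no poles away from the origin, approach the best decay rate of any controller, and yield a finite $\mathcal{L}_2$-gain from disturbances to the state. We then allow an additive input term and assume bounded inputs. Whenever any controller is globally exponentially stabilizing, so is a periodic rational feedback of degree two combined with a single switch to a given locally exponentially stabilizing controller. Examples show that neither the time dependence nor the switch can be omitted.
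\end{abstract}

\section{INTRODUCTION}
Bilinear systems describe processes in which the input acts as a rate or a flow~\cite{mohler}, and they serve as surrogate models in Koopman-based control~\cite{overview}. Rational state feedback is a natural controller class for these systems, since it is explicit and can remain bounded as the state grows. It is therefore important to know what this class can achieve in comparison with arbitrary controllers.

Linear matrix inequalities yield linear feedback on polytopes~\cite{amato} and on ellipsoids~\cite{khlebnikov}. Str\"asser, Berberich, and Allg\"ower~\cite{source} use gain-scheduling to obtain a rational feedback of degree one on an ellipsoid, and they propose more general rational controllers as future work. Sum-of-squares methods admit higher degrees and can give global guarantees~\cite{vatani,sos}. These designs use a quadratic Lyapunov function, a known source of conservatism~\cite{tutorial}. For homogeneous single-input systems in continuous time, such a function exists only if a constant input is already stabilizing~\cite{hanna}.

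Exact results are available if discontinuous feedback is accepted. The closest one is due to Gr\"une and Wirth~\cite{gruene}: under an accessibility condition, an asymptotically controllable homogeneous system is exponentially stabilizable by piecewise constant feedback (see~\cite{jungers} for switched systems). Continuous static feedback faces topological obstructions~\cite{brockett,kz}. Coron removed them by time-periodic feedback for controllable driftless systems~\cite{coron92} and, locally, for a large class of small-time locally controllable systems~\cite{coron95}. These continuous-time theorems do not cover a drift which the input cannot overcome, and they do not bound the degree of the feedback.

In this paper, we prove a global theorem of Coron's type for bilinear systems, with a degree that does not depend on the system. Under a generic rank condition, a homogeneous system is asymptotically controllable if and only if a periodic rational feedback of \emph{degree two} stabilizes it exponentially, and the optimal decay rate can be approached (Theorem~\ref{thm:hom}). For the system class of~\cite{source} with bounded inputs, again under a generic rank condition, feedback of degree two and one switch extend any local exponential stabilizer to a global one whenever global exponential stabilization is possible at all (Theorem~\ref{thm:aff}). Thus, when a design fails, increasing the degree may never help, whereas periodic gains and one switch remove the gap to arbitrary controllers. We do not bound the period or the overshoot.

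Section~\ref{sec:open} identifies the open-loop maps that we need. Sections~\ref{sec:hom} and~\ref{sec:aff} treat homogeneous and general bilinear systems, respectively. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} concludes the paper.

\paragraph*{Notation}
The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$, and $e_j$ is the $j$-th unit vector. We write $P\succ0$ for a positive definite matrix. A matrix is unitriangular if it is triangular with unit diagonal. Invariance means forward invariance.

\section{OPEN-LOOP STRUCTURE OF BILINEAR SYSTEMS}\label{sec:open}
We first state the problem and the rank condition. Then, we show which transition matrices can be produced without feedback.

\subsection{Problem setting}
Consider
\begin{equation}\label{eq:sys}
z_+=A(u)z+B_0u,\qquad A(u)=A+\sum_{j=1}^m u_jB_j,
\end{equation}
with $z\in\R^N$ and $u\in\R^m$, and its homogeneous part
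\begin{equation}\label{eq:hom}
z_+=A(u)z.
\end{equation}
We fix a nonempty open set $\U\subseteq\R^m$, possibly $\R^m$ itself, and call inputs in its closure $\overline\U$ admissible. We seek controllers $u_t=\kappa_t(z_t)$ that are periodic in $t$ and of \emph{degree two}, i.e., each $\kappa_t$ is a vector of polynomials of degree at most two divided by one such polynomial.

A \emph{word} is a finite sequence $\bu=(u_0,\dots,u_{T-1})$ in $\U$. Applied to~\eqref{eq:sys}, it produces the map $\Phi_\bu(z)=A_\bu z+b_\bu$, where $A_\bu=A(u_{T-1})\cdots A(u_0)$ is called its product.

\begin{definition}
A word $\bu$ with invertible product is \emph{regular} if $A_\bu$ and its partial derivatives with respect to the $mT$ entries of $\bu$ span $\R^{N\times N}$. It is \emph{fully regular} if the partial derivatives of $[A_\bu\;\,b_\bu]$ span $\R^{N\times(N+1)}$. The system is (fully) regular if it has a (fully) regular word.
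\end{definition}

Full regularity implies regularity. Both properties persist under small changes of $\bu$ and under concatenation, on either side, with a word whose product is invertible. Both amount to the nonvanishing of a polynomial in $\bu$. Hence, they can be checked by a rank test, and the corresponding property of the system does not depend on $\U$. For a regular system, $A(u)$ is invertible for a dense set of inputs.

\begin{proposition}\label{prop:gen}
For all $N,m\ge1$, system~\eqref{eq:sys} is fully regular for all $(A,B_0,\dots,B_m)$ outside a proper algebraic subset.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Realizable transition matrices}
The next result provides a contracting direction, together with a dominant subspace containing it on which the directions can be rearranged freely. It is modeled on the theory of semigroups acting on flag manifolds~\cite{sanmartin}, but we give a direct proof.

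\begin{proposition}\label{prop:open}
Suppose that the system is regular and that, for each initial state of~\eqref{eq:hom}, some admissible input sequence yields $z_t\to0$. Then, in suitable linear coordinates, there is $k\in\{1,\dots,N\}$ with the following properties.
\begin{itemize}
\item[(a)] Some regular word $\bg$ has $A_\bg=\diag(\lambda_1,\dots,\lambda_N)$ with $\lambda_1>\dots>\lambda_N>0$ and $\lambda_k<1$.
\item[(b)] For each $M\in\R^{k\times k}$ with $\det M>0$ and each $\eta>0$, some regular word has a product $\mu\diag(M,F)$ with $\mu>0$ and $|F|\le\eta$.
\end{itemize}
If the system is fully regular, then these words can be chosen fully regular.
\end{proposition}
\begin{proof}
Let $\cS$ consist of all matrices $\alpha A_\bu$ with $\alpha>1$ and $\bu$ regular (fully regular for the last claim). This is a semigroup, and it is open since $(\alpha,\bu)\mapsto\alpha A_\bu$ is a submersion. Division by $\alpha$ preserves (a) and (b), so it suffices to find such matrices in $\cS$.

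\paragraph*{Part I: A direction reachable from everywhere}
Perturb an element of $\cS$ so that its complex eigenvalues are distinct and their arguments are rational multiples of $\pi$. Some power of it is then diagonalizable with positive eigenvalues. A further perturbation makes these distinct. Call the result $S_1\in\cS$, and let $v$ be its dominant eigenvector.

Given $x\ne0$, openness provides $S_0\in\cS$ such that $S_0x$ has a nonzero $v$-component in the eigenbasis of $S_1$. The line through $S_1^nS_0x$ converges to $\R v$. For large $n$, it is therefore mapped to $\R v$ by an orthogonal matrix $O$ so close to $I$ that $S_1O\in\cS$. Thus, $S=S_1OS_1^nS_0\in\cS$ satisfies $Sx\in\R v$. Nearby directions are handled by $SO'$ with $O'$ orthogonal and close to $I$. By compactness of the unit sphere, there is $C_0$ such that
\begin{equation}\label{eq:reach}
\forall x\ne0\;\;\exists S\in\cS:\quad Sx\in\R v,\quad |S|\le C_0.
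\end{equation}

\paragraph*{Part II: Property (a)}
By assumption and a small perturbation of the inputs, some word with invertible product satisfies $|A_\bu v|<|v|/C_0$. Applying~\eqref{eq:reach} to $x=A_\bu v$ gives an element $SA_\bu\in\cS$ with eigenvector $v$ and corresponding eigenvalue of modulus less than one. The perturbations at the beginning of Part~I can be carried out while keeping $v$ as an eigenvector. In an eigenbasis, we obtain $\Lambda=\diag(\lambda_1,\dots,\lambda_N)\in\cS$ as in (a), with $v=e_k$.

\paragraph*{Part III: Property (b)}
For a lower unitriangular $L$ and an upper unitriangular $R$, we have $\Lambda^nL\Lambda^{-n}\to I$ and $\Lambda^{-n}R\Lambda^n\to I$. Since $\cS$ contains a neighborhood of $\Lambda$, it follows for all large $n$ that
\begin{equation}\label{eq:absorb}
\begin{aligned}
\Lambda^{n+1}L&=(\Lambda\,\Lambda^nL\Lambda^{-n})\Lambda^n\in\cS,\\
R\Lambda^{n+1}&=\Lambda^n(\Lambda^{-n}R\Lambda^n\,\Lambda)\in\cS.
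\end{aligned}
\end{equation}
Let $\Pi$ be the permutation matrix with $\Pi e_1=e_k$, $\Pi e_j=e_{j-1}$ for $2\le j\le k$, and $\Pi e_j=e_j$ for $j>k$. By~\eqref{eq:reach}, some $S\in\cS$ has $Se_1\in\R e_k$. After perturbing its other columns, all leading principal minors of $\Pi^{-1}S$ are nonzero. Hence, $\Pi^{-1}S=L\Delta R$ with $L,R$ as above, $\Delta$ diagonal, and $Le_1=e_1$. Since $\Pi$ preserves the order of the indices $2,\dots,N$, the matrix $\tilde L=\Pi L\Pi^{-1}$ is lower unitriangular. For all large $n$,~\eqref{eq:absorb} yields
\[
Q=(\Lambda^n\tilde L^{-1})S(R^{-1}\Lambda^n)=\Lambda^n\Pi\Delta\Lambda^n\in\cS.
\]
The matrix $Q^{2k}$ is diagonal. Its first $k$ entries equal $\mu=\prod_{j\le k}\lambda_j^{4n}\Delta_{jj}^2$, and the others are $\lambda_j^{4nk}\Delta_{jj}^{2k}$, $j>k$. For large $n$, we thus have $Q^{2k}=\mu\diag(I_k,F)$ with $|F|\le1/2$.

By openness, $\mu\diag(M,F)\in\cS$ for all $M$ near $I_k$. Every matrix with positive determinant is a product of such matrices $M$, because these matrices form a connected group. Additional factors $Q^{2k}$ make the second block as small as required.
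\end{proof}

\section{CONTROLLER DESIGN FOR HOMOGENEOUS BILINEAR SYSTEMS}\label{sec:hom}
For system~\eqref{eq:hom}, we use control laws of the form
\begin{equation}\label{eq:law}
\kappa_t(z)=\bar u_t+\frac{c_t^\top z}{z^\top P_tz}\,K_tz,\qquad \kappa_t(0)=\bar u_t,
\end{equation}
with $\bar u_t\in\U$, $c_t\in\R^N$, $K_t\in\R^{m\times N}$, and $P_t\succ0$. The choice $K_t=0$ gives an open-loop step.

The word $\bg$ contracts the direction $e_k$, but for $k\ge2$ it pushes most nearby directions away. A small feedback can hold them in place, as in the control of chaos~\cite{ogy}. The difficulty is that a continuous feedback of small amplitude cannot bring all directions close to $e_k$ at once, and the states that it misses may grow. We therefore alternate long holding phases with an open-loop step, designed so that each trajectory is missed at most $k-1$ times.

\subsection{Holding the contracting direction}
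Consider the setting of Proposition~\ref{prop:open} with $k\ge2$. For $r>0$, we introduce the coordinates
\[
y=W_rz,\qquad W_r=\diag(I_{k-1},\,r^2,\,rI_{N-k}).
\]
We write $y_F=(y_{k+1},\dots,y_N)$, with $|y_F|=0$ if $k=N$, and define
\begin{align*}
\|y\|&=\max\{|y_1|,\dots,|y_k|,|y_F|\},\\
p(y)&=\max\{|y_k|,|y_F|\},\\
a_i(y)&=\max\{\varepsilon|y_k|,|y_1|,\dots,|y_i|\}
\end{align*}
for $i=0,\dots,k-1$ and a parameter $\varepsilon\in(0,1)$. With $\delta=1/(2k)$, consider the closed cones
\begin{align*}
\cK_i&=\{y: |y_F|\le\varepsilon\|y\|,\ |y_j|\le\delta a_i(y)\text{ for }i<j<k\},\\
\cX&=\{y: p(y)\le\varepsilon\|y\|\}.
\end{align*}
The cone $\cK_i$ surrounds the span of $e_k,e_1,\dots,e_i$, and $\cX$ will contain the missed states. Note that $a_i>0$ on $\cK_i\setminus\{0\}$ and
\begin{equation}\label{eq:ends}
\cX\subseteq\cK_{k-1},\qquad \cK_0\cap\cX=\{0\}.
\end{equation}

\begin{lemma}\label{lem:hold}
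There is $\varepsilon>0$ with $\varepsilon^2\le\delta$ such that the following holds for all small $r>0$. Some finite sequence of laws~\eqref{eq:law}, with $\bar u_t$ independent of $r$ and $\sup_z|\kappa_t(z)-\bar u_t|=O(r^2)$, has a closed-loop map $y\mapsto H(y)$ that leaves $\cK_0,\dots,\cK_{k-1}$ and $\cX$ invariant and satisfies
\begin{equation}\label{eq:half}
p(H(y))\le p(y)/2\qquad\text{for all }y\notin\cX.
\end{equation}
\end{lemma}
\begin{proof}
We first build feedback steps that act on single coordinates and then analyze their composition.

\paragraph*{Part I: Acting on one coordinate}
Adding $\nu$ to one scalar entry of $\bg$ changes its product to $A_\bg(I+\nu G)$ for some matrix $G$. By regularity, these matrices $G$ span $\R^{N\times N}$ together with $I$. Hence, for some entry, the first $k-1$ components of $Ge_k$ form a nonzero vector $b$.

For $i<k$, choose $M=\diag(M',1)$ with $\det M>0$ and $M'e_i\in\R b$. Before $\bg$, apply a word from Proposition~\ref{prop:open}(b) for this $M$. After $\bg$, apply such a word for the inverse of $\diag(\lambda_1,\dots,\lambda_k)M$, with $\eta$ sufficiently small. The product of the resulting word is
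\begin{equation}\label{eq:elem}
\mu_i\diag(I_k,F_i)(I+\nu G_i),\qquad \mu_i>0,\quad|F_i|\le1,
\end{equation}
where the first $k-1$ components of $G_ie_k$ equal $\gamma_ie_i$ with $\gamma_i\ne0$. We set
\[
\nu=-\frac{r^2}{\gamma_i}\,\frac{y_iy_k}{|y|^2},
\]
where $y$ is the state at the beginning of this word. No feedback acts before $\nu$ is applied, so $y$ is a fixed invertible linear function of the state at that time. The law is therefore of the form~\eqref{eq:law}.

The matrix $W_r$ commutes with $\diag(I_k,F_i)$, and inspecting its entries gives
\[
r^2W_rG_iW_r^{-1}=\gamma_ie_ie_k^\top+O(r).
\]
Up to the factor $\mu_i$ and an error $O(r)\|y\|$, the word thus acts by
\begin{equation}\label{eq:limit}
y_i\mapsto\Big(1-\frac{y_k^2}{|y|^2}\Big)y_i,\qquad y_F\mapsto F_iy_F,
\end{equation}
and leaves the other coordinates unchanged.

\paragraph*{Part II: The limit map}
Let $H$ result from applying these words for $i=1,\dots,k-1$, in this order, followed by $\ell$ copies of $\bg$. Put $\mu=\mu_1\cdots\mu_{k-1}$ and $d_j=(\lambda_j/\lambda_k)^\ell$. We choose $\ell$ and then $\varepsilon$ such that
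\[
\mu\lambda_k^\ell\le\tfrac14,\qquad d_j\ge4d_{j+1}\ \ (j<N),\qquad kd_1\varepsilon^2\le\tfrac14.
\]
In particular, $\varepsilon^2\le\delta$. The maps~\eqref{eq:limit} are globally Lipschitz, so
\begin{equation}\label{eq:H}
H(y)=\mu\lambda_k^\ell\,y^++O(r)\|y\|,
\end{equation}
where $y^+$ depends continuously on $y$, does not depend on $r$, and satisfies
\[
y_j^+=d_j\sigma_jy_j\ \ (j<k),\quad y_k^+=y_k,\quad |y_F^+|\le|y_F|/4.
\]
Here, $\sigma_j\in[0,1]$ is the factor in~\eqref{eq:limit} at the $j$-th step. Each step~\eqref{eq:limit} fixes $y_k$ and does not increase $|y|$, and $y_j$ is unchanged before step $j$. Consequently,
\begin{equation}\label{eq:sigma}
\sigma_1\ge\dots\ge\sigma_{k-1},\qquad
\sigma_j\ge\frac{y_j^2}{y_j^2+y_k^2}\ \text{ if }y_j\ne0.
\end{equation}

\paragraph*{Part III: Invariance}
Let $y\ne0$. If $\|y\|=|y_j|$ for some $j<k$, then $\sigma_j\ge1/2$ and $\|y^+\|\ge2\|y\|$. This applies to every $y\in\cX$ and gives $p(y^+)\le\frac\varepsilon2\|y^+\|$.

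Now let $y\in\cK_i$. Then $\|y\|=|y_j|$ for some $j\le k$. Hence, $\|y^+\|\ge\|y\|$ and $|y_F^+|\le\frac\varepsilon4\|y^+\|$. For $i<j<k$, there are two cases. If $a_i(y)=|y_l|$ with $1\le l\le i$, then~\eqref{eq:sigma} gives $y_l^+\ne0$ and
\[
|y_j^+|\le\tfrac14d_l\sigma_l\,\delta|y_l|\le\tfrac\delta4\,a_i(y^+).
\]
If $a_i(y)=\varepsilon|y_k|$, then $|y_1|,\dots,|y_{k-1}|,|y_F|\le\varepsilon|y_k|$. Thus, $\sigma_j\le\sigma_1\le k\varepsilon^2$ and
\[
|y_j^+|\le d_1k\varepsilon^2\,\delta\varepsilon|y_k|\le\tfrac\delta4\,a_i(y^+).
\]
In both cases, $a_i(y^+)>0$.

We conclude that $y\mapsto y^+$ maps the intersection of each cone with the unit sphere into the interior of that cone. By compactness, homogeneity, and~\eqref{eq:H}, the cones are invariant under $H$ for small $r$. Finally,~\eqref{eq:H} gives $p(H(y))\le p(y)/4+O(r)\|y\|$. Since $\|y\|<p(y)/\varepsilon$ outside $\cX$, this implies~\eqref{eq:half} for small $r$.
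\end{proof}

\subsection{Periodic controller with optimal decay rate}
We can now state the first main result. It includes an additive disturbance $w$.

\begin{theorem}\label{thm:hom}
Suppose that system~\eqref{eq:hom} is regular, and let $\rho>0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For each $z_0$, some admissible input sequence yields $\rho^{-t}z_t\to0$.
\item[(ii)] There are a periodic controller~\eqref{eq:law} with values in $\U$ and constants $C>0$ and $\rho_1\in(0,\rho)$ such that all solutions of $z_{t+1}=A(\kappa_t(z_t))z_t+w_t$ satisfy
\begin{equation}\label{eq:iss}
|z_t|\le C\rho_1^t|z_0|+C\sum_{s=0}^{t-1}\rho_1^{t-1-s}|w_s|.
\end{equation}
\end{itemize}
In (ii), the values of each $\kappa_t$ can be confined to a ball in $\U$ around $\bar u_t$ whose radius is below any prescribed bound.
\end{theorem}
\begin{proof}
Statement (ii) implies (i) by taking $w=0$. For the converse, note that~\eqref{eq:law} is invariant under scaling of $z$. Replacing $A(u)$, $z_t$, and $w_t$ by $A(u)/\rho$, $\rho^{-t}z_t$, and $\rho^{-t-1}w_t$, we may assume $\rho=1$, so that Proposition~\ref{prop:open} applies. If $k=1$, then repeating $\bg$ proves the claim. Let $k\ge2$, and fix $r$ in Lemma~\ref{lem:hold} small enough for the input constraints.

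\paragraph*{Part I: The open-loop step}
We construct a word whose product $S$, written in the coordinates $y$, satisfies
\begin{equation}\label{eq:sweep}
S\cK_i\subseteq\cK_i\ \ (i\ge0),\quad S(\cK_i\cap\cX)\subseteq\cK_{i-1}\ \ (i\ge1).
\end{equation}
Put $x_0=\varepsilon y_k$ and $x_j=y_j$ for $1\le j<k$, so that $a_i=\max\{|x_0|,\dots,|x_i|\}$. The linear map
\[
x_0'=x_0+x_1+\dots+x_{k-1},\qquad x_j'=\delta^{2j}x_j\ \ (j\ge1)
\]
has positive determinant. By Proposition~\ref{prop:open}(b), it is realized on the first $k$ coordinates, up to a positive factor, by a block diagonal product $S$. We choose the second block so small that $S$ preserves the inequality $|y_F|\le\varepsilon\|y\|$.

Let $y\in\cK_i$ with $a_i=1$, and write $a_i'$ for the value of $a_i$ at $x'$. Either $|x_l|>\delta$ for some $1\le l\le i$, or $|x_0|=1$ and all other entries are at most $\delta$ in modulus. In the latter case, $|x_0'|\ge1/2$. In both cases, $a_i'\ge\delta^{2i+1}$, and therefore $|x_j'|\le\delta^{2i+2}\le\delta a_i'$ for $j>i$. This proves the first inclusion.

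If in addition $y\in\cX$ and $i\ge1$, then $|x_0|\le\varepsilon^2\le\delta$. Either $|x_l|>\delta$ for some $1\le l<i$, or $|x_i|=1$ and all other entries are at most $\delta$ in modulus, so that again $|x_0'|\ge1/2$. Hence, $a_{i-1}'\ge\delta^{2i-1}$ and $|x_j'|\le\delta^{2i}\le\delta a_{i-1}'$ for $j\ge i$. This proves the second inclusion.

\paragraph*{Part II: Exponential stability}
Choose $n$ with $2^{-n}\|S\|/\varepsilon\le1/2$, where $\|S\|$ is the induced norm. One period of the controller consists of $n$ applications of $H$ followed by $S$. Let $w=0$, and call a period with initial state $y\ne0$ \emph{bad} if $H^n(y)\in\cX\setminus\{0\}$.

Suppose that $H^n(y)\notin\cX$. Since $\cX$ is invariant, none of the states $y,H(y),\dots,H^n(y)$ lies in $\cX$, and~\eqref{eq:half} gives
\[
\|SH^n(y)\|\le\frac{\|S\|}{\varepsilon}\,p(H^n(y))\le\frac12\|y\|.
\]
Thus, every period that is not bad at least halves the norm.

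By~\eqref{eq:ends} and~\eqref{eq:sweep}, the first bad period ends in $\cK_{k-2}$. Each $\cK_i$ is invariant under $H$ and $S$, so the $j$-th bad period ends in $\cK_{k-1-j}$. No bad period can start in $\cK_0$. Every trajectory therefore has at most $k-1$ bad periods, each of which increases the norm by at most a fixed factor. This proves global exponential stability.

\paragraph*{Part III: Disturbances}
The maps $z\mapsto A(\kappa_t(z))z$ are homogeneous of degree one and smooth away from the origin, hence globally Lipschitz. By Part~II, there is a multiple $T$ of the period such that $|z_T|\le|z_0|/2$ for $w=0$. For general $w$ and some constant $C_1$, it follows that
\[
|z_{(j+1)T}|\le\tfrac12|z_{jT}|+C_1\sum_{s=jT}^{(j+1)T-1}|w_s|.
\]
Iterating this inequality and bounding the intermediate steps gives~\eqref{eq:iss} with $\rho_1=2^{-1/T}$.
\end{proof}

Statement (i) allows the input to depend on the initial state in an arbitrary way. Hence, discontinuous, dynamic, or predictive controllers cannot improve on the infimal decay rate of the class~\eqref{eq:law}. For $\rho=1$, estimate~\eqref{eq:iss} also gives a finite global $\mathcal{L}_2$-gain from $w$ to $z$. For $N\ge2$, the degree cannot be lowered, since a nonconstant ratio of linear forms has poles away from the origin and open-loop inputs do not suffice (Example~\ref{ex:static}).

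\begin{remark}
Theorem~\ref{thm:hom} holds for every real-analytic matrix function $A(u)$ on $\R^m$ that has a regular word. This includes regular sampled systems $A(u)=\exp(h(A+\sum_ju_jB_j))$. The only change in the proof is a remainder $O(\nu^2)$ in~\eqref{eq:elem}. It is $O(r^2)$ in the coordinates $y$ and is absorbed in~\eqref{eq:H}.
\end{remark}

\section{BILINEAR SYSTEMS WITH AN ADDITIVE INPUT}\label{sec:aff}
We return to~\eqref{eq:sys} with arbitrary $B_0$. A \emph{local controller with rate $\rho'$} is a feedback $\kappa_{\mathrm{loc}}:\cZ\to\overline\U$ that renders a neighborhood $\cZ$ of the origin invariant and achieves $|z_t|\le C(\rho')^t|z_0|$ on $\cZ$ for some $C$. If $0\in\U$, then the gain-scheduling controller of~\cite[Thm.~4]{source}, restricted to a sublevel set on which it is admissible, is of this kind for some $\rho'<1$. We consider
\begin{equation}\label{eq:switch}
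u_t=\begin{cases}\kappa_{\mathrm{loc}}(z_t),&z_t\in\cZ,\\ \kappa_t(z_t),&z_t\notin\cZ,\end{cases}
\end{equation}
which switches at most once along each trajectory.

\begin{theorem}\label{thm:aff}
Let system~\eqref{eq:sys} be fully regular, let $\U$ be bounded, and let $0<\rho<\rho'<1$. Suppose that there is $C$ such that, for each $z_0\in\R^N$, some admissible input sequence yields
\begin{equation}\label{eq:ges}
|z_t|\le C\rho^t|z_0|\qquad\text{for all }t\ge0.
\end{equation}
Then, for every local controller with rate $\rho'$, there is a periodic feedback $\kappa_t:\R^N\to\U$ of degree two, with everywhere positive denominators, such that~\eqref{eq:switch} achieves $|z_t|\le C'(\rho')^t|z_0|$ for some $C'$ and all $z_0\in\R^N$.
\end{theorem}
\begin{proof}
Part~I brings large states into a ball $\cB$. Parts~II to~IV map $\cB$ into $\cZ$, and Part~V combines the two phases. We write $\langle q\rangle=(1+|q|^2)^{1/2}$.

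\paragraph*{Part I: Reaching a ball}
Apply~\eqref{eq:ges} to $sz_0$, divide by $s$, and let $s\to\infty$ along a subsequence on which the inputs converge at every time. This shows that~\eqref{eq:ges} can also be achieved for~\eqref{eq:hom}. Hence, Proposition~\ref{prop:open} applies, and Theorem~\ref{thm:hom} provides a controller~\eqref{eq:law} satisfying~\eqref{eq:iss} with $\rho_1<\rho'$.

Replace its denominators by $1+z^\top P_tz$. The input remains in the same ball around $\bar u_t$ and changes by $O(\langle z\rangle^{-2})$. This change and the term $B_0u$ act as a bounded disturbance. For~\eqref{eq:sys}, we obtain
\begin{equation}\label{eq:ball}
|z_t|\le C_1\rho_1^t|z_0|+R_0
\end{equation}
with constants $C_1$ and $R_0\ge1$. Let $\cB=\{z:|z|\le2R_0\}$.

\paragraph*{Part II: Gathering the ball}
We claim that, for each $\varepsilon_0>0$, some word maps $\cB$ into a set of the form
\begin{equation}\label{eq:small}
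\{z:|z-q|\le\varepsilon_0\langle q\rangle\}.
\end{equation}
We use the coordinates and the fully regular words of Proposition~\ref{prop:open}. By full regularity, we can rescale $A_\bg$ slightly so that no $\lambda_j$ equals one. Then $\Phi_\bg$ has a fixed point $\bar z$. If $\lambda_1<1$, repeating $\bg$ proves the claim with $q=\bar z$.

Otherwise, $k\ge2$, and there is a fully regular word $\bh$ whose product has the first row $\alpha e_k^\top$ with $\alpha>0$. Perturbing $b_\bh$ while keeping $A_\bh$ fixed, we arrange that $\beta=e_1^\top(\Phi_\bh(\bar z)-\bar z)\ne0$. Uniformly on $\cB$,
\[
\lim_{n\to\infty}\lambda_1^{-n}\Phi_\bg^n\Phi_\bh\Phi_\bg^\ell(z)
=\big(\beta+\alpha\lambda_k^\ell e_k^\top(z-\bar z)\big)e_1.
\]
Choosing first $\ell$ and then $n$ large proves the claim with $q=\lambda_1^n\beta e_1$.

\paragraph*{Part III: Shrinking the gathered set}
Fix a fully regular word $\bu$ of length $T$. We show that, for each $\eta>0$, there is $\varepsilon_0>0$ with the following property. For every $q$, some $T$ laws of degree two achieve
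\begin{equation}\label{eq:focus}
|z_T-\Phi_\bu(q)|\le\eta|z_0-q|\quad\text{for all $z_0$ in~\eqref{eq:small}.}
\end{equation}
Let $q_t$ be the trajectory from $q$ under $\bu$. With the input $u_t+v_t$, the error $\xi_t=(z_t-q_t)/\langle q\rangle$ obeys
\[
\xi_{t+1}=A(u_t+v_t)\xi_t+\Gamma_tv_t,
\]
where $\Gamma_t=(B_0+[B_1q_t\ \cdots\ B_mq_t])/\langle q\rangle$ is linear in the unit vector $\hat q=(q,1)/\langle q\rangle$. We consider this system for all unit vectors $\hat q\in\R^{N+1}$.

At $\xi_0=0$ and $v=0$, the derivative of $\xi_T$ with respect to $v$ equals that of $[A_\bu\;\,b_\bu]\hat q$ with respect to $\bu$. It is surjective by full regularity. Let $\mathcal{N}_t$ be the subspace of states of the linearization that can be steered from time $t$ to zero at time $T$. Then $\mathcal{N}_0=\R^N$ and $\mathcal{N}_T=\{0\}$. Choose gains $K_t$ with $(A(u_t)+\Gamma_tK_t)\mathcal{N}_t\subseteq\mathcal{N}_{t+1}$, and set
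\[
v_t=\frac{K_t\xi_t}{1+\omega|\xi_t|^2},
\]
where $\omega$ is so large that $u_t+v_t\in\U$ for all $\xi_t$. For fixed $q$, this law has degree two in $z_t$.

With these gains, $\xi_T$ is a smooth function of $(\hat q,\xi_0)$ that vanishes for $\xi_0=0$. Its derivative with respect to $\xi_0$ is zero at the chosen $\hat q$ and $\xi_0=0$. Hence, $|\xi_T|\le\eta|\xi_0|$ for nearby $\hat q$ and small $\xi_0$. Compactness of the unit sphere gives a uniform $\varepsilon_0$ in~\eqref{eq:focus}.

\paragraph*{Part IV: Entering $\cZ$}
Let $\cZ$ contain the ball of radius $r_0>0$ around the origin. By~\eqref{eq:ges}, each $q$ can be steered into the ball of radius $r_0/2$ in $O(1+\log\langle q\rangle)$ steps. Since $\U$ is bounded, the corresponding affine map has Lipschitz constant at most $C_2\langle q\rangle^\tau$, where $C_2,\tau>0$ do not depend on $q$.

Choose $M\ge2$ such that $\langle q\rangle/M\le\langle\Phi_\bu(q)\rangle\le M\langle q\rangle$ for all $q$. Apply Part~III with $\eta=M^{-\tau-1}$, and gather $\cB$ by Part~II with the resulting $\varepsilon_0$. Since $\eta\le1/M$, step~\eqref{eq:focus} can be repeated. After $j$ repetitions, the image of $\cB$ lies within $\eta^j\varepsilon_0\langle q\rangle$ of $q^{(j)}=\Phi_\bu^j(q)$, and $\langle q^{(j)}\rangle\le M^j\langle q\rangle$.

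Now apply the inputs that steer $q^{(j)}$ into the ball of radius $r_0/2$. All points of the image then have norm at most
\[
r_0/2+C_2\varepsilon_0\langle q\rangle^{\tau+1}M^{-j},
\]
which is less than $r_0$ for large $j$. This remains true after moving these inputs slightly from $\overline\U$ into $\U$. We have obtained finitely many, say $T_2$, laws of degree two whose closed-loop map $\Psi$ satisfies $\Psi(\cB)\subseteq\cZ$. As the inputs are bounded, $|\Psi(z)|\le C_3(1+|z|)$ on $\R^N$ for some $C_3$.

\paragraph*{Part V: The periodic controller}
One period consists of $T_1$ steps from Part~I followed by $\Psi$. Since $\rho_1<\rho'$, we can choose $T_1$ such that
\[
\gamma:=C_1C_3\rho_1^{T_1}\le\min\{\tfrac18,(\rho')^{T_1+T_2}\}.
\]
Let $s_j$, $j\ge0$, be the norms of the state at the successive starts of $\Psi$. Before the switch,~\eqref{eq:ball} gives $s_{j+1}\le\gamma(1+s_j)+R_0$, and hence $s_j\le\gamma^js_0+\frac97R_0$. If $s_j>2R_0$, this implies $s_j\le3\gamma^js_0$. If $s_j\le2R_0$, then the trajectory enters $\cZ$ within $T_2$ steps.

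Outside $\cZ$, we have $|z|\ge r_0$, so each step increases the norm by at most a fixed factor. The claimed estimate therefore holds up to the time of entry into $\cZ$. From then on, it follows from the rate of the local controller.
\end{proof}

The rate $\rho'$ may be taken arbitrarily close to one. For a fully regular system with bounded inputs and a local controller, the structure~\eqref{eq:switch} is thus able to achieve global exponential stability if and only if any controller is.

\section{EXAMPLES}\label{sec:ex}
The following examples show that both the time dependence and the switch are needed. Both systems are fully regular by the criterion in the Appendix.

\begin{example}\label{ex:static}
Let $\U=(-8,8)$ and
\[
A(u)=\begin{bmatrix}2&u\\u&-\frac34\end{bmatrix},\qquad B_0=\begin{bmatrix}1\\1\end{bmatrix}.
\]
Write $z=(z^1,z^2)$ and $d=1+z^2$. If $z^1=0$, then $u=0$ gives decay with rate $3/4$. If $0<|z^1|\le4|d|$, then the admissible input $u=-2z^1/d$ yields $z^1_+=0$. If $|z^1|>4|d|$, then one of the inputs $u=\pm1$ gives
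\[
|d_+|=\big|\tfrac74-\tfrac34d\big|+|1+z^1|\ge\tfrac{13}{16}|z^1|\ge\tfrac14|z^1_+|,
\]
which leads to one of the previous cases. Since $|u|\le16|z|$ throughout,~\eqref{eq:ges} holds with $\rho=3/4$. Moreover, $u=-2z^1/(1+z^2)$ is a local controller with any rate $\rho'\in(3/4,1)$, because the linearized closed loop has the eigenvalues $0$ and $-3/4$. Theorem~\ref{thm:aff} applies to this system, and Theorem~\ref{thm:hom} applies to its homogeneous part.

However, no continuous static feedback $\kappa$ is globally stabilizing, even without input constraints. Indeed, $\det(I-A(u))=-\frac74-u^2$, and the equilibria $(I-A(u))^{-1}B_0u$, $u\in\R$, form a bounded set. On a large circle, the homotopy $\theta\kappa$, $\theta\in[0,1]$, therefore shows that $z\mapsto z-z_+$ has degree $-1$. Under global asymptotic stability, the origin would be the only fixed point, and an asymptotically stable fixed point of a continuous map has index $+1$~\cite{kz}. This excludes static rational controllers without poles of every degree, including those of~\cite{vatani,sos}.

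For the homogeneous part, the same argument excludes static feedback that is continuous away from the origin. Periodic open-loop inputs fail as well, since $|\det A(u)|\ge3/2$.
\end{example}

\begin{example}
Consider $z_+=2z+(1+z)u$ with $\U=(-5,5)$, an unstable variant of the scalar example in~\cite{source}. The inputs $-2,-4$ steer every state to zero, and $u=-2z/(1+z)$ does so in one step on $\cZ=[-\frac12,\frac12]$. Hence,~\eqref{eq:ges} holds for every $\rho\in(0,1)$.

Take any controller, possibly dynamic and time-varying, for which $z_t$ depends continuously on $z_0$ and $z_0=0$ gives $z_t=0$. The image of $[-1,0]$ at time $t$ is an interval containing zero. If it contains $-1$, then the next image contains $-2$, regardless of the input, and hence again $-1$. By induction, $\sup_{z_0\in[-1,0]}|z_t|\ge1$ for all $t$. No such controller is globally exponentially stabilizing, so the discontinuity in~\eqref{eq:switch} cannot be avoided.
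\end{example}

\section{CONCLUSION}\label{sec:con}
Under a generic rank condition, periodic rational feedback of degree two stabilizes every asymptotically controllable homogeneous bilinear system and approaches its optimal decay rate. With an additive input term and bounded inputs, the same degree and a single switch to a local controller achieve global exponential stability whenever this is possible.

The results describe what the controller class can achieve. They do not provide a convex design, and our construction can have a long period, a large overshoot, and a small robustness margin. Quantitative bounds are an open problem. We also do not know whether the rank condition can be dropped for connected $\U$, which matters for structured models such as exact Koopman liftings.

\appendix
\subsection{Proof of Proposition~\ref{prop:gen}}
Full regularity of a fixed word is the nonvanishing of a polynomial in the system matrices. It therefore suffices to give one example, and we may take $m=1$ and $\U=\R$. We show that the system is fully regular under the following conditions.
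\begin{itemize}
\item $A=\diag(a_1,\dots,a_N)$ is invertible and, with $a_{N+1}=1$, the $N^2$ ratios $a_j/a_i$ for $i\le N$, $j\le N+1$, $j\ne i$, are distinct and different from one.
\item All off-diagonal entries of $[B_1\;\,B_0]$ are nonzero.
\item $A(1)$ is invertible, has no zero entry, and satisfies $\tr(A(1)^{-1}B_1)\ne0$.
\end{itemize}
They hold, e.g., if $a_1,\dots,a_N$ are distinct primes and all entries of $B_0$ and $B_1$ equal one.

1) For a word $\bu$, let $\mathcal{V}(\bu)$ be the span of the partial derivatives of $[A_\bu\;\,b_\bu]$, multiplied from the left by $A_\bu^{-1}$. For the zero word $\mathbf{0}$ of length $N^2+1$, the matrix belonging to $u_t$ has the entries $(a_j/a_i)^t[B_1\;\,B_0]_{ij}/a_i$. Inverting a Vandermonde matrix shows that $\mathcal{V}(\mathbf{0})$ contains all $N\times(N+1)$ matrices with zero diagonal.

2) Let $\bu=(\mathbf{0},1,\mathbf{0})$. Since $\mathcal{V}(\bu)\supseteq\mathcal{V}(\mathbf{0})$, the last column can be assigned freely, and it remains to consider the left $N\times N$ blocks. These include $Y$ and $M^{-1}YM$ for every $Y$ with zero diagonal, where $M=A(1)A^{N^2+1}$. They also include a matrix similar to $A(1)^{-1}B_1$.

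3) Suppose that $\tr(XZ)=0$ for all these blocks $Z$. Then both $X$ and $X'=MXM^{-1}$ are diagonal. Since $M$ has no zero entry, $X'M=MX$ forces $X$ to be a multiple of $I$. The trace condition gives $X=0$. Hence, the blocks span $\R^{N\times N}$, and $\bu$ is fully regular.

\end{document}
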